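\documentclass[letter,twocolumn]{jpsj3}
\usepackage{amsthm}
\usepackage{txfonts}
\usepackage{bm}
\usepackage{physics}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Vr}{\mathrm{Var}}

\title{An Exponential Query Barrier to Correcting Learned Scores on Gapped Score-Hamiltonian Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\inst{}

\abst{
Boundary cancellation removes the effect of a learned score from imaginary-time annealing when the Score Hamiltonian is exact and gapped.
We determine the worst-case limit of such correction when black-box queries to the learned score are the only access to the target.
Let $K$ bound half the mean squared score error integrated over the noise variance.
For data in the unit ball of large dimension $d$ and a terminal variance between $e^{-cd}$ and $c/d$, no classical or quantum sampler with $e^{cd}$ queries improves by a fixed amount on squared Hellinger error $1-e^{-K/2}$ or total variation error $1-e^{-K}$.
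This holds even if the true path has a dimension-independent gap and the score error is exponentially small near its end.
Polynomially many queries attain both values at inverse-polynomial terminal variance.
For $K<\log2$ the learned score determines such a target to exponential accuracy, so the obstruction is computational.
At smaller inverse-polynomial noise scales, the barrier persists when the error is bounded, up to any fixed tolerance, by a prescribed continuous and compactly supported profile.
}

\begin{document}
\maketitle

{\it Introduction.---}
A diffusion model generates data by undoing a noising process with a learned estimate of the score, the gradient of the logarithmic density.\cite{Ho,Song}
The standard analysis charges every error of this estimate to the output.
If $K$ bounds half the mean squared error integrated along the path, Girsanov's theorem bounds the relative entropy of the target with respect to the generated law by $K$.\cite{SongML,ChenEasy,Benton}

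Annealing suggests a more forgiving picture.\cite{Kadowaki,Morita}
The score defines a Schr\"odinger operator whose ground state is the square root of the density, and imaginary-time evolution with a gap damps the excitations created earlier.
Halmos and Hanin introduced this Score Hamiltonian and showed that slow annealing leaves only a terminal error.\cite{HalmosHanin}
Ohzeki treated a trained network as an imperfect counterdiabatic (CD) connection.
He showed that $r$ vanishing terminal derivatives of the schedule reduce the squared Hellinger error to $O(T^{-2r-2})$ after time $T$, with the network held fixed.\cite{Ohzeki}
The first result uses the gap of the \emph{learned} Hamiltonian, and the second evolves with the \emph{exact} Hamiltonian.
Training supplies neither, because it controls the network only on average over the data.
Suppose, then, that the data have a gapped Score Hamiltonian and that the network is accurate at the end of the path.
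Can additional computation remove the errors made earlier?

This Letter answers the question for worst-case targets and black-box access in high dimension $d$, when the terminal noise variance is smaller than the inverse gap by a factor of at least order $d$.
The ordinary reverse diffusion is then already optimal in Hellinger distance, including the constant, among all classical and quantum samplers with subexponentially many queries.
In total variation, terminal relaxation improves the guarantee from order $\sqrt K$ to $1-e^{-K}$, and no such sampler does better.
The network can place weight $1-e^{-K}$ on spurious components that look locally like the data.
For $K<\log2$ the true component is the majority and could be selected in principle, but recognizing it takes exponentially many queries.

Earlier lower bounds are of different kinds.
The number of queries needed to come near the Girsanov accuracy is polynomial, and is now known up to logarithms.\cite{XunPrice,ChenSettling,WangZhang}
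The limits on the accuracy itself in Refs.~\citen{ChenSettling} and \citen{WangZhang} hold even with unlimited queries, because the estimates fail to determine the target.
Giapitzakis, Moitra, Risteski, and Rohatgi study this identification problem, and the accumulation of errors across scales, under a Poincar\'e bound.\cite{Giapitzakis}
Obstructions are also known for an inexact score at a single noise level,\cite{Cao,Gu} where no diffusion path guides the sampler to the data.
Our sampler may query the entire path, and our bound holds even when the target is identifiable.

The construction uses the principle, familiar from expansion testing, that components of a sparse random graph are hard to tell apart.\cite{GoldreichRon,AmbainisChildsLiu}
Those results do not apply directly, since a score at intermediate noise averages over exponentially many edges.
We therefore build a graph whose noisy scores can all be simulated from comparatively few edges, and hide the true component in a non-Abelian gauge field on it.

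{\it Score path and learned oracle.---}
Let $\mu$ be a probability measure on the unit ball of $\mathbb R^d$.
Write $p_t$ for the density of $Y=X+\sqrt t\,Z$, where $X\sim\mu$ and $Z$ is an independent standard Gaussian.
The target is $\rho=p_{t_0}$, with terminal variance $0<t_0\leq1$.
The score $S_t=\nabla\log p_t$ and the posterior mean, or denoiser, are related by
\begin{equation}
 m_t(y)=\Ex[X\mid Y=y]=y+tS_t(y).
 \label{eq:tweedie}
\end{equation}
The Score Hamiltonian
\begin{equation}
 \widehat H_t=-\nabla^2+\frac12\nabla\cdot S_t+\frac14|S_t|^2
\end{equation}
has zero mode $\sqrt{p_t}$.
Its gap $\Delta_t$ is the best constant in the Poincar\'e inequality $\Delta_t\Vr_{p_t}\varphi\leq\Ex_{p_t}|\nabla\varphi|^2$.
Dividing $Y$ by $\sqrt{1+t}$ gives the Ornstein--Uhlenbeck path of Ref.~\citen{Ohzeki} and multiplies the gap by $1+t$.

A learned score is any Borel field $S^\theta_t(y)$, $t\geq t_0$.
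Its errors are
\begin{equation}
 \epsilon_t^2=\Ex_{p_t}|S^\theta_t-S_t|^2,\qquad
 \mathcal K=\frac12\int_{t_0}^\infty\epsilon_t^2\,dt .
\end{equation}
An \emph{instance} is a pair $(\mu,S^\theta)$.
A sampler knows $d$, $t_0$, and all promised bounds, but sees the instance only through queries to $S^\theta$.
A classical query returns $S^\theta_t(y)$ at any chosen $(t,y)$.
A quantum query acts on superpositions over a finite set of pairs $(t,y)$ and adds the rounded answer bitwise to a register; the sampler chooses the set and the precision.
All other computation is free.
This model includes any digital implementation of real-time annealing, CD driving, or postselected imaginary-time evolution from values of the network, with queries counted over all repetitions.

The sampler returns a point of $\mathbb R^d$ with law $q$.
We measure its error by the total variation distance $\TV$ and by $H^2(q,\rho)=1-\int\sqrt{q\rho}$.
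Logarithms are natural.

{\it Limit of error correction.---}
The main result is the following.

\begin{theorem}[Exponential query barrier]
\label{thm:main}
For every $K>0$ and $\delta\in(0,1)$ there is $c>0$ with the following property.
Let $d$ be sufficiently large, $t_1=c/d$, and $e^{-cd}\leq t_0\leq t_1$.
For every classical or quantum sampler making at most $e^{cd}$ queries, there is an instance with

\noindent{\rm(i)} $\Delta_t\geq1/(1+t)$ for all $t>0$,

\noindent{\rm(ii)} $\mathcal K\leq K$,

\noindent{\rm(iii)} $\epsilon_t\leq e^{-cd}$ for all $t\in[t_0,t_1]$,

\noindent on which
\begin{equation}
\begin{aligned}
 H^2(q,\rho)&\geq1-e^{-K/2}-\delta,\\
 \TV(q,\rho)&\geq1-e^{-K}-\delta .
\end{aligned}
\label{eq:main}
\end{equation}
\end{theorem}

Condition (i) says that the gap of the Ornstein--Uhlenbeck path never falls below that of the Gaussian prior.
The next statement shows that the barrier does not rely on a special distribution of the error over noise levels.

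\begin{theorem}[Prescribed error profile]
\label{thm:profile}
Let $\mathcal E:\mathbb R\to[0,\infty)$ be continuous and compactly supported, with $\frac12\int\mathcal E=K>0$, and put $t_*=d^{-11}$.
Theorem~\ref{thm:main} holds with $t_1=ct_*/d$, where $c$ now depends on $\mathcal E$ and $\delta$, and with the additional property
\begin{equation}
 t\epsilon_t^2\leq\mathcal E\bigl(\log(t/t_*)\bigr)+\delta
 \quad\text{for all }t\geq t_0 .
 \label{eq:profile}
\end{equation}
\end{theorem}

The exponent $11$ is not optimized.
A low, wide profile shows that an arbitrarily small constant bound on $t\epsilon_t^2$ at every level does not prevent the errors from accumulating in full.

Two elementary propositions show what these bounds mean.
The first shows that both constants in Eq.~(\ref{eq:main}) are exact.

\begin{proposition}[Attainability]
\label{prop:upper}
Fix $K>0$ and $\delta\in(0,1)$.
A classical sampler with $O(1/t_0)$ queries achieves $H^2(q,\rho)\leq1-e^{-K/2}+\delta$ whenever $\mathcal K\leq K$.
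If also $\Delta_{t_0}\geq\Delta$ and $\epsilon_{t_0}^2\leq c\Delta$, then $O(d\Delta^{-2}t_0^{-4})$ further queries give $\TV(q,\rho)\leq1-e^{-K}+\delta$.
The constants depend only on $K$ and $\delta$.
\end{proposition}

The second shows that, for $K<\log2$, the sampler lacks queries rather than information.

\begin{proposition}[Identification]
\label{prop:identify}
Suppose two instances share the same $S^\theta$, and both satisfy $\mathcal K\leq K<\log2$, $\epsilon_{t_0}\leq\epsilon$, and $\Delta_{t_0}\geq\Delta$.
Then their targets obey
\begin{equation}
 H^2(\rho,\rho')\leq\frac{\epsilon^2}{\Delta\,(1-K/\log2)^2}.
 \label{eq:identify}
\end{equation}
\end{proposition}

Thus, under (i)--(iii) with $K<\log2$, an observer who knows the whole function $S^\theta$ can choose any compatible target and make an exponentially small error.

In the proofs of the theorems, $c$ and $C$ are positive constants independent of $d$, and $o(1)$ refers to $d\to\infty$.

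{\it Hidden component.---}
Fix a rational $\alpha\in(e^{-K},1)$ with $\sqrt\alpha\leq e^{-K/2}+\delta/4$, so that $\alpha\leq e^{-K}+\delta/2$.
Fix an integer $M$ for which $\alpha M$ is an integer.
Label $M$ sheets by $[M]=\{1,\ldots,M\}$, and identify the subset $A$ of the first $\alpha M$ labels with the cyclic group $\mathbb Z_{\alpha M}$.
Set
\begin{equation}
 b=16\lfloor d/20000\rfloor,\quad N=2^b,\quad J=2048b .
\end{equation}
Let $\mathbb F$ be the field with $N$ elements and $V=\mathbb F^2$.
Fix pairwise nonparallel nonzero vectors $e_1,\ldots,e_J\in V$.
A \emph{line} will mean a set $v+\mathbb Fe_j$.

Choose, independently and uniformly, a value $f(L)\in\mathbb F$ for each line $L$, a permutation $g_v$ of $[M]$ for each $v\in V$, and an element $\beta_j\in A$ for each $j$.
Let $h_j$ be the involution of $[M]$ that maps $i\in A$ to $\beta_j-i$ and fixes the other labels.
Define
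\begin{equation}
\begin{aligned}
 \sigma_jv&=v+f(v+\mathbb Fe_j)\,e_j,\\
 \ell_{v,j}&=g_{\sigma_jv}\,h_j\,g_v^{-1},\\
 \tau_j(v,i)&=(\sigma_jv,\ell_{v,j}i).
\end{aligned}
\label{eq:graph}
\end{equation}
The map $\sigma_j$ is a Feistel round\cite{LubyRackoff} in direction $e_j$; it is an involution because $\mathbb F$ has characteristic two.
Each $\tau_j$ is an involution of $W=V\times[M]$ and preserves the \emph{true component}
\begin{equation}
 W_*=\{(v,i):i\in g_vA\},\qquad |W_*|=\alpha|W| .
\end{equation}
A \emph{graph query} at $(v,j)$ returns $f(v+\mathbb Fe_j)$ and $\ell_{v,j}$.
The labels $\ell_{v,j}$ form a lattice gauge field in the hidden gauge $g$.
Its holonomies around cycles reveal $W_*$, whereas its values on a forest do not.

\begin{lemma}[Expansion]
\label{lem:gap}
With probability $1-o(1)$, every $\varphi:W_*\to\mathbb R$ satisfies
\begin{equation}
 \Vr_w\varphi(w)\leq\Ex_{w,j}|\varphi(\tau_jw)-\varphi(w)|^2,
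\end{equation}
where $w\in W_*$ and $j$ are uniform.
\end{lemma}

\begin{proof}
In the coordinates $(v,g_v^{-1}i)\in V\times A$, the map $\tau_j$ is $\sigma_j\times h_j$.
Its permutation matrices $T_j$ are independent and symmetric.
The mean $\Pi_j=\Ex T_j$ projects onto functions that are constant along $e_j$ and independent of the sheet.
For $j\neq j'$, the product $\Pi_j\Pi_{j'}$ projects onto constants.
Hence $\|\sum_j\Pi_j\|\leq1$ on functions of mean zero.

We use the matrix Hoeffding inequality (Theorem~1.3 of Ref.~\citen{Tropp}).
For a sum of $J$ independent, centered, symmetric $n\times n$ matrices of norm at most $2$, the largest eigenvalue exceeds $x$ with probability at most $ne^{-x^2/(32J)}$.
For $T_j-\Pi_j$ and $x=J/4$, this is at most $MN^2e^{-4b}=o(1)$.
Outside this event, $J^{-1}\sum_jT_j\leq1/4+1/J\leq1/2$ on functions of mean zero, which is the claim.
\end{proof}

{\it Quantum query bound.---}
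A quantum algorithm might detect a holonomy by interference, without ever listing a cycle.
We exclude this with Zhandry's compressed oracle\cite{Zhandry} and a commutator estimate of the type used by Don, Fehr, Majenz, and Schaffner.\cite{DFMS}

\begin{lemma}[The component is hidden]
\label{lem:query}
If a quantum algorithm makes $Q\geq1$ graph queries, the probability $P$ that it outputs an element of $W_*$, averaged over the graph, satisfies
\begin{equation}
 \sqrt P\leq\sqrt\alpha+12Q^2/\sqrt N .
 \label{eq:query}
\end{equation}
\end{lemma}

\begin{proof}
Fix the $\beta_j$, and store every $f(L)$ and $g_v$ in a register initialized in uniform superposition.
This does not change the joint law of $g$ and the output.
Add a basis vector $\ket\bot$ to each line register.
With $\ket+$ the uniform superposition over $\mathbb F$, the reflection
\begin{equation}
 F_L=1-(\ket+-\ket\bot)(\bra+-\bra\bot)
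 \label{eq:compress}
\end{equation}
exchanges $\ket+$ and $\ket\bot$.
Change frame by the product of all $F_L$.
The line registers then start in $\ket\bot$, and a query at $(v,j)$ acts as $F_LOF_L$ with $L=v+\mathbb Fe_j$.
If register $L$ holds $z\in\mathbb F$, the operator $O$ adds $(z,g_{v+ze_j}h_jg_v^{-1})$ to the answer register; on $\bot$ it does nothing.

A basis state $D$ of the line registers defines a graph $G_D$ on $V$.
Each \emph{recorded} line $L$, with direction $e_j$ and value $z\neq\bot$, contributes the edges $\{v,v+ze_j\}$ for all $v\in L$.
These edges form a matching if $z\neq0$ and are loops if $z=0$.
Let $\Gamma_D$ be the group of families of permutations $(\gamma_v)_{v\in V}$ such that
\begin{equation}
 \gamma_{v'}=h_j\gamma_vh_j
 \label{eq:gauge}
\end{equation}
on every edge $\{v,v'\}$ of $G_D$ with direction $e_j$.
The substitution $g_v\mapsto g_v\gamma_v$ preserves the label $g_{v'}h_jg_v^{-1}$ of every such edge.
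If $G_D$ is a forest, let $P_D$ be the average of these substitutions, which projects onto $\Gamma_D$-invariant functions of $g$.
If $G_D$ has a loop or a cycle, let $P_D=0$.
The projector
\begin{equation}
 \mathcal P=\sum_D\ket D\bra D\otimes P_D
\end{equation}
fixes the initial state.
It commutes with $O$ and with the operations of the algorithm, so only $F_L$ can move the state out of its range.

Decompose the functions of $g$ into orthogonal sectors indexed by $U\subset V$.
In sector $U$, a function is independent of $g_v$ for $v\notin U$ and has mean zero in each $g_v$ with $v\in U$.
Both $P_D$ and $F_L$ preserve these sectors.
For fixed $(v,j)$ and $z$, the operator $O$ involves at most two of the $g$ registers.
The state therefore always has $|U|\leq2Q$ and at most $Q$ recorded lines.

On sector $U$, the operator $P_D$ depends only on the law of $(\gamma_v)_{v\in U}$ for uniform $\gamma\in\Gamma_D$.
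For a forest, this law is obtained by choosing an independent uniform permutation at one vertex of $U$ in each tree and propagating it by Eq.~(\ref{eq:gauge}).
It is thus determined by the paths of $G_D$ between vertices of $U$.

Now fix $L$, $U$, and the values of all other line registers.
On this block, $\mathcal P=\sum_z\ket z\bra z\otimes P_z$ with $z\in\mathbb F\cup\{\bot\}$.
Call a point of $L$ \emph{special} if it lies in $U$ or on another recorded line.
Distinct lines meet at most once, so there are at most $3Q$ special points.
Call $z\in\mathbb F$ \emph{bad} if $z=0$ or $ze_j$ is a difference of two special points.
The number of bad values is $n_{\rm bad}\leq\binom{3Q}2+1\leq9Q^2/2$.

Let $z\neq0$, and suppose an edge in $L$ lies on a cycle or on a simple path between vertices of $U$.
The edges in $L$ form a matching.
Hence each end of this edge lies in $U$ or meets an edge of another recorded line, and $z$ is bad.
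A value that is not bad therefore creates neither a cycle nor a new path between vertices of $U$, and gives $P_z=P_\bot$.
Thus $\mathcal P-1\otimes P_\bot$ has norm at most one and is supported on the bad values.
Equation~(\ref{eq:compress}) yields, on every block that occurs,
\begin{equation}
 \|[\mathcal P,F_L]\|\leq2\sqrt{2n_{\rm bad}/N}\leq6Q/\sqrt N .
\end{equation}
There are $2Q$ reflections, so the final state $\psi$ obeys $\|(1-\mathcal P)\psi\|\leq12Q^2/\sqrt N$.

Finally, expand $\mathcal P\psi$ in the basis states of the algorithm and line registers.
Each coefficient is a function $\phi(g)$ invariant under $\Gamma_D$, with $G_D$ a forest.
On a forest, $\gamma_v$ can be prescribed freely at any one vertex, so $g_v$ is uniform under the weight $|\phi|^2$.
Any output $(v,i)$ then lies in $W_*$ with conditional probability $\alpha$.
The triangle inequality gives Eq.~(\ref{eq:query}).
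\end{proof}

{\it Gapped target.---}
We next subdivide the edges, so that each piece is one of relatively few known candidates.
Split the additive group of $\mathbb F$ as $\mathbb F^{(1)}\oplus\cdots\oplus\mathbb F^{(16)}$, with summands of size $N^{1/16}$.
The \emph{nodes} are the triples $(w,j,l)$ with $w\in W$ and $0\leq l\leq16$, where all $(w,j,0)$ and $(w,j,16)$ are identified with $w$.
A \emph{candidate link} joins
\begin{equation}
 \bigl((v,i),j,l-1\bigr)\quad\text{to}\quad\bigl((v+ze_j,i'),j,l\bigr),
\end{equation}
with $z\in\mathbb F^{(l)}$ and $i'\in[M]$.
Of the $B=MN^{1/16}$ choices of $(z,i')$, exactly one is declared \emph{present}.
Its $z$ is the $l$th component of $f(v+\mathbb Fe_j)$, and its $i'$ is $\ell_{v,j}i$ for $l=1$ and $i$ otherwise.

For each $(j,l)$, the present links define a bijection of $W$.
They therefore split into paths of $16$ links from $w$ to $\tau_jw$, one for each $(w,j)$.
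The links of such a path are \emph{true} if $w\in W_*$ and \emph{spurious} otherwise.
One graph query decides whether a link is present and, if so, finds the last node of its path.

For large $d$, there are at most $N^3$ nodes and at most $N^3$ candidate links.
Choose $N^3$ unit vectors $\xi$ in the first $1000b\leq0.8d$ coordinates, with pairwise inner products at most $1/10$ in absolute value.
Normalized random sign vectors have this property except with probability at most $N^6e^{-5b}<1$.
Assign distinct vectors to the nodes, place each node at $R\xi$ with $R=1/64$, and draw the links as straight segments.
Points $x,x'$ on links without a common node have $|x|^2,|x'|^2\geq0.45R^2$ and $x\cdot x'\leq0.1R^2$.
True and spurious links are therefore at distance at least $\varsigma=R/2$.

Let $\bar\nu$ choose a uniform candidate link and a uniform point on it.
Let $\nu$ be $\bar\nu$ conditioned on the link being present, and let $\mu$ be $\nu$ conditioned on the link being true.
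These conditions have probabilities $1/B$ and $\alpha$, respectively.
The measure $\bar\nu$ is independent of the random graph, the data law is $\mu$, and the learned score will imitate that of $\nu$.

To verify (i), parameterize the path from $w$ to $\tau_jw$ by $x_{w,j}(s)$, $0\leq s\leq1$, spending equal time on each link.
Its speed is at most $32R$.
For smooth $\varphi$ and any fixed $s$, the Cauchy--Schwarz inequality gives
\begin{equation}
 \Ex_{w,j}|\varphi(x_{w,j}(s))-\varphi(x_{w,j}(0))|^2
 \leq(32R)^2\Ex_\mu|\nabla\varphi|^2,
 \label{eq:path}
\end{equation}
where $w$ is uniform in $W_*$.
By Lemma~\ref{lem:gap} and the case $s=1$, the same quantity bounds the variance of $\varphi(x_{w,j}(0))$.
The triangle inequality then gives
\begin{equation}
 \Vr_\mu\varphi\leq(64R)^2\Ex_\mu|\nabla\varphi|^2=\Ex_\mu|\nabla\varphi|^2 .
 \label{eq:poincare}
\end{equation}
Conditioning on $X$ and using the Gaussian Poincar\'e inequality yields $\Vr_{p_t}\varphi\leq(1+t)\Ex_{p_t}|\nabla\varphi|^2$, which is (i).

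{\it Score at all noise levels.---}
Write $\nu_t,\bar\nu_t$ for the noised densities and $m^\nu_t$ for the denoiser of $\nu$.
The exact score of $\nu_t$ would have mean squared error
\begin{equation}
 I_t=t^{-2}\,\Ex_{p_t}|m^\nu_t-m_t|^2 .
\end{equation}
The relative de Bruijn identity\cite{Lyu} states that $\partial_t\KL(p_t\|\nu_t)=-I_t/2$.
Since $p_t\leq\nu_t/\alpha$, it gives
\begin{equation}
 \frac12\int_0^\infty I_t\,dt\leq\log\frac1\alpha<K .
 \label{eq:debruijn}
\end{equation}

Almost none of this error lies near the end of the path.
Let $u_t=\alpha p_t/\nu_t$ be the posterior probability of a true link.
A true and a spurious link are separated by a slab of width $\varsigma$.
The integral of the minimum of their noised densities is thus at most $2e^{-\varsigma^2/(8t)}$.
We have $\alpha p_t(1-u_t)\leq\min(\alpha p_t,\nu_t-\alpha p_t)$, and summing over pairs of links gives
\begin{equation}
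 \Ex_{p_t}(1-u_t)\leq\frac{2N^6}\alpha e^{-\varsigma^2/(8t)}\leq e^{-d}
 \quad\text{for }t\leq\frac{\varsigma^2}{16d}.
 \label{eq:overlap}
\end{equation}
Because $|m^\nu_t-m_t|\leq2(1-u_t)$, we obtain $t^2I_t\leq4e^{-d}$ in this range.

We now approximate $m^\nu_t$ with few graph queries.
Given $(t,y)$, draw $n=N^{1/8}$ independent pairs (link, point) from the posterior of $\bar\nu$ given $Y=y$.
This needs no query.
Accept the pairs whose link is present, and let $\hat m_t(y)$ be the average of the accepted points, or $0$ if there are none.
The accepted points are independent samples from the posterior of $\nu$.
The acceptance probability satisfies $\pi(y)\geq\nu_t(y)/[B\bar\nu_t(y)]$, so $\Ex_{\nu_t}(1/\pi)\leq B$.
With $n'$ accepted points, the mean squared error is at most $2/(n'+1)$, and $\Ex[1/(n'+1)]\leq1/(n\pi)$.
Hence, for every graph,
\begin{equation}
 \Ex\,\|\hat m_t-m^\nu_t\|^2_{L^2(\nu_t)}\leq2B/n=2MN^{-1/16}.
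 \label{eq:mc}
\end{equation}
Realize the draws as Borel functions of $(t,y)$ and of one random seed, independent of the graph.
Once the seed is fixed, $\hat m$ is a deterministic function.

To control all $t$ at once, put $\zeta=N^{-1/64}$ and take $c$ so small that $t_0\geq N^{-1/400}$.
Use the construction only on the grid $t_0(1+\zeta)^k\leq N$, and round any other $t$ down to this grid.
The grid has $O(\zeta^{-1}\log N)$ points.
By Markov's inequality and a union bound, with probability $1-o(1)$ the squared norm in Eq.~(\ref{eq:mc}) is at most $\zeta$ at all of them.

This squared norm is the risk $\Ex_\nu|X-\hat m(Y)|^2$ minus the minimal risk.
Changing $t$ by a factor of at most $1+\zeta$ changes the law of $(X,Y)$ by at most $\sqrt d\,\zeta$ in total variation.
It thus changes the risk of any denoiser with values in the unit ball, and also the minimal risk, by at most $4\sqrt d\,\zeta$.
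The squared norm is consequently at most $9\sqrt d\,\zeta$ throughout $[t_0,N]$.
Define $S^\theta_t(y)=[\hat m_t(y)-y]/t$.
Using $p_t\leq\nu_t/\alpha$, we find for large $d$
\begin{equation}
 \epsilon_t\leq
 \begin{cases}
 \sqrt{I_t}+N^{-1/200}/t,& t_0\leq t\leq N,\\
 2/t,& t>N .
 \end{cases}
 \label{eq:error}
\end{equation}
Property (ii) follows from Eq.~(\ref{eq:debruijn}) and Minkowski's inequality.
Property (iii) follows from the bound $t^2I_t\leq4e^{-d}$.
The random instance therefore satisfies (i)--(iii) with probability $1-o(1)$.

It remains to convert a sampler with at most $N^{1/16}$ score queries into a graph algorithm.
Given the seed, each score query is simulated coherently with $2n$ graph queries, including uncomputation.
When the sampler returns $y$, draw $n$ fresh posterior pairs at $(t_0,y)$.
Output the last node of the path through the first present link, and abort if none is present.
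The total number of graph queries is $Q\leq3N^{3/16}$, so $Q^2/\sqrt N=o(1)$.

Given the graph and $y$, this procedure outputs an element of $W_*$ with probability
\begin{equation}
 \chi(y)=u_{t_0}(y)\,[1-(1-\pi(y))^n].
\end{equation}
By Lemma~\ref{lem:query}, the average of $\Ex_q\chi$ over instances is at most $\alpha+o(1)$.
Some instance satisfying (i)--(iii) therefore has $\Ex_q\chi\leq\alpha+o(1)$.
On the other hand, Eq.~(\ref{eq:overlap}) and $(1-\pi)^n\leq1/(n\pi)$ give $\Ex_\rho(1-\chi)\leq e^{-d}+B/(\alpha n)=o(1)$.
Thus $\TV(q,\rho)\geq1-\alpha-o(1)$, and
\begin{equation}
 \int\sqrt{q\rho}\leq\sqrt{\Ex_q\chi}+\sqrt{\Ex_\rho(1-\chi)}\leq\sqrt\alpha+o(1).
\end{equation}
This proves Theorem~\ref{thm:main}.\hfill$\square$

{\it Prescribed error profile.---}
Error is incurred at the noise level where true and spurious points become distinguishable.
For Theorem~\ref{thm:profile}, we move almost all the mass to small clusters, each of which is resolved near a level of our choice.

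Consider distinct points $a_1,\ldots,a_M\in\mathbb R^k$ and a subset $A'\subset[M]$ of size $\alpha M$.
For this paragraph and the next, let $\mu$ and $\nu$ be uniform on $\{a_i:i\in A'\}$ and on all $M$ points, respectively.
Write $\Phi_{A'}(s)$ for the resulting value of $tI_t$ at $t=e^s$.
This function is continuous.
It vanishes as $s\to\infty$ because the points are bounded, and as $s\to-\infty$ by the argument for Eq.~(\ref{eq:overlap}).
Let $\Phi$ be its average over uniform $A'$.
For any $\vartheta>0$, we claim that $k$, $M$, and the points can be chosen so that
\begin{equation}
 \int\Phi\leq2K,\qquad\int_{|s|>\vartheta}\Phi\leq\vartheta .
 \label{eq:splitter}
\end{equation}

The first bound is Eq.~(\ref{eq:debruijn}).
For the second, take independent standard Gaussian points, with $M$ within a constant factor of $2^{k/2}$, and let $k\to\infty$.
We use two classical facts about this random code.
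For $t<1$, its rate is below $\frac12\log(1+1/t)$, and the expected error probability of optimal decoding tends to zero.\cite{CoverThomas}
For $t>1$, its rate is above this value, and the noised code approaches the Gaussian of covariance $1+t$ in expected total variation.\cite{HanVerdu,Cuff}
The latter fact also applies to the subcode $A'$.
Hence $u_t(1-u_t)\to0$ in probability for $t=e^{-\vartheta}$, whereas $u_t\to\alpha$ for $t=e^{\vartheta}$.
Since
\begin{equation}
 \KL(p_t\|\nu_t)=\log\frac1\alpha+\frac1\alpha\Ex_{\nu_t}[u_t\log u_t],
\end{equation}
the expected relative entropy tends to $\log(1/\alpha)$ and to $0$, respectively.
By the de Bruijn identity, the expectation of the second integral in Eq.~(\ref{eq:splitter}) tends to zero.
Some realization therefore satisfies the claim, with $k$ and $M$ independent of $d$.

Build the graph with this $M$, and now take
\begin{equation}
 R=d^2\sqrt{t_*},\qquad\eta=d^{-6}.
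\end{equation}
Assign to each $v\in V$ an unused vector $\xi_v$ and an independent number $s_v$ with density $\mathcal E/(2K)$.
The $s_v$ are independent of the graph and may be revealed.
Using the last $k$ coordinates for the second entry, place an atom for $w=(v,i)$ at
\begin{equation}
 x_w=\bigl(R\xi_v,\sqrt{t_*}\,e^{s_v/2}a_i\bigr),
\end{equation}
and join it to the node $w$ by a straight \emph{stem}.
Atoms and stems count as links that are always present, and they are true when $w\in W_*$.
Give them uniform weights in $\nu$, with totals $1-2\eta$ and $\eta$, and give total weight $\eta$ to the previous present links.
Let $\bar\nu$ be the normalized measure in which every candidate has the weight it would have if present.
Again $\nu$ is $\bar\nu$ conditioned on an event of probability at least $1/B$, and $\mu$ is the true part of $\nu$, of probability $\alpha$.

Comparing each atom and stem with its node, as in Eq.~(\ref{eq:path}), bounds the Poincar\'e constant of $\mu$ by $CR^2/\eta=C/d\leq1$.
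The separation $R/2$ can fail only for two stems or atoms over the same $v$.
Take points at fractions $r,r'$ of these stems, measured from the atoms.
Their first entries are at distance at least $cR(r+r')$ by near orthogonality.
Their second entries are at distance at least $\sqrt{t_*}[c-C(r+r')]$.
We may thus take $\varsigma=c\sqrt{t_*}$.
The proof of Theorem~\ref{thm:main} now applies, with an atom or stem decoded to its node $w$.
By Eq.~(\ref{eq:error}), only a bound on $tI_t$ for $t\geq\varsigma^2/(16d)$ remains.

First let $\varsigma^2/(16d)\leq t\leq R^2/(16d)$, and put $s=\log(t/t_*)$.
Let $\hat v(Y)$ label the center $R\xi_v$ nearest to $Y$.
Under both $\mu$ and $\nu$, the point $X$ is an atom over $\hat v(Y)$ except with probability at most $2\eta+N^2e^{-R^2/(8t)}\leq3\eta$.
Conditioning a posterior on an event moves its mean by at most the diameter of the support times the posterior probability of the complement.
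Conditioning on the atoms over $\hat v(Y)$ therefore moves $m_t$ and $m^\nu_t$ by at most $CR\sqrt\eta$ in $L^2(p_t)$.
When $X$ is an atom over $v=\hat v(Y)$, the conditioned means are those of the rescaled code and its subcode $g_vA$.
It follows that
\begin{equation}
 \sqrt{tI_t}\leq\Bigl[\frac1{|V|}\sum_v\Phi_{g_vA}(s-s_v)\Bigr]^{1/2}+CR\sqrt{\frac\eta t}.
 \label{eq:middle}
\end{equation}
The last term is $O(d^{-1/2})$.

The summands are independent, identically distributed, bounded elements of the separable Banach space $C_0(\mathbb R)$.
By the law of large numbers, their average converges in probability, uniformly in $s$, to the convolution $(\Phi*\mathcal E)/(2K)$.
Equation~(\ref{eq:splitter}) bounds this limit by
\begin{equation}
 \sup_{|s'|\leq\vartheta}\mathcal E(s-s')+\frac{\vartheta\|\mathcal E\|_\infty}{2K}
 \leq\mathcal E(s)+\frac\delta2,
\end{equation}
provided $\vartheta$ was chosen small enough.

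Now let $t\geq R^2/(16d)$.
Couple $X\sim\mu$ and $X'\sim\nu$ so that they are atoms over the same $v$ except with probability $2\eta$; then $|X-X'|\leq CR/d^2$.
Their noisy observations can be coupled to coincide except with further probability $C\sqrt{t_*/t}\leq Cd^{-3/2}$.
The risks of $m_t$ under $\mu$ and under $\nu$ thus differ by at most $CR^2d^{-3/2}$, and the same holds for $m^\nu_t$.
The quantity $t^2I_t$ is the excess risk under $\mu$ of the denoiser $m^\nu_t$, which is optimal for $\nu$.
Hence $tI_t\leq CR^2d^{-3/2}/t=O(d^{-1/2})$.
Equation~(\ref{eq:profile}) therefore holds with probability $1-o(1)$, and Theorem~\ref{thm:profile} follows.\hfill$\square$

{\it Attainability and identification.---}
The first part of Proposition~\ref{prop:upper} is the usual Girsanov analysis,\cite{SongML,ChenEasy,Benton} with a randomly shifted grid to preserve the constant.
With $\lambda=1/t$ and a Brownian motion $\mathsf B$, let $Y_\lambda=\lambda X+\mathsf B_\lambda$.
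In its own filtration, this process has drift $\mathsf m_\lambda=m_{1/\lambda}(Y_\lambda/\lambda)$, a martingale bounded by one.
At $\lambda=1/t_0$, the point $Y_\lambda/\lambda$ has law $\rho$.

Choose $\lambda_0$ uniformly in $(0,\kappa)$ and set $\lambda_i=\lambda_0+i\kappa$.
Simulate the process with zero drift before $\lambda_0$, and afterwards with the learned denoiser frozen at the last grid point.
By Girsanov's theorem and the orthogonality of martingale increments, the relative entropy of the true path law with respect to the simulated one is at most
\begin{equation}
 \frac\kappa2+\frac\kappa2\sum_{\lambda_i<1/t_0}
 \Bigl(\Ex|\mathsf m_{\lambda_{i+1}}-\mathsf m_{\lambda_i}|^2
 +\lambda_i^{-2}\epsilon_{1/\lambda_i}^2\Bigr).
\end{equation}
The squared increments have total expectation at most one.
Averaging over $\lambda_0$, the output density $\hat q$ satisfies
\begin{equation}
 \KL(\rho\|\hat q)\leq K+\kappa .
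 \label{eq:girsanov}
\end{equation}
Jensen's inequality gives $\int\sqrt{\hat q\rho}\geq e^{-(K+\kappa)/2}$.
Taking $\kappa=\delta/4$ proves the first assertion.

For the second, apply $\log\min(x,1/\kappa)\geq\log x-\kappa x$ to $x=\hat q/\rho$.
Jensen's inequality then gives
\begin{equation}
 \int\min(\hat q,\rho/\kappa)\geq e^{-K-2\kappa}.
\end{equation}
Thus $\hat q$ has a component of weight at least $e^{-K}-\delta/2$ whose normalized density is at most $\Lambda\rho$, with $\Lambda=e^{K+2\kappa}/\kappa$.
We treat this component as a warm start, as in Ref.~\citen{LeeLuTan}.
The Langevin diffusion with drift $S_{t_0}$ and noise $\sqrt2\,d\mathsf B$ brings it within total variation $\sqrt\Lambda e^{-\Delta T}$ of $\rho$ in time $T$.
Its path law is at most $\Lambda$ times the stationary one.
Under the stationary law, reversibility bounds the mean squared displacement over a time $\kappa'$ by $2d\kappa'$.

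The score $S_{t_0}$ is $t_0^{-2}$-Lipschitz, since $\nabla S_t=-1/t+\mathrm{Cov}(X\mid Y)/t^2$.
Replacing the diffusion by the Euler chain with drift $S^\theta_{t_0}$ and step $\kappa'$ therefore costs relative entropy at most
\begin{equation}
 \frac{\Lambda T}2\left(\epsilon_{t_0}^2+\frac{2d\kappa'}{t_0^4}\right).
\end{equation}
Take $T=C/\Delta$ and $\kappa'=c\Delta t_0^4/d$.
By Pinsker's inequality, the warm component ends within total variation $\delta/2$ of $\rho$.
This proves Proposition~\ref{prop:upper}.\hfill$\square$

For Proposition~\ref{prop:identify}, let $S,S'$ be the two terminal scores, and put
\begin{equation}
 u=\frac\rho{\rho+\rho'},\qquad\Omega=\int\frac{2\rho\rho'}{\rho+\rho'} .
\end{equation}
Direct calculation gives $\Vr_\rho u+\Vr_{\rho'}u=\Omega(1-\Omega)/2$ and $\nabla u=u(1-u)(S-S')$.
Adding the two Poincar\'e inequalities yields
\begin{equation}
 \frac\Delta2\Omega(1-\Omega)
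 \leq\frac14\int\frac{\rho\rho'}{\rho+\rho'}|S-S'|^2\leq\frac{\epsilon^2}2 .
 \label{eq:dichotomy}
\end{equation}
The last step holds because the integrand is the minimum of $\rho|S-z|^2+\rho'|S'-z|^2$ over $z$.

Equation~(\ref{eq:girsanov}) holds for both targets with the same $\hat q$ and every $\kappa>0$.
Their Jensen--Shannon divergence, which is the minimum over $q$ of $[\KL(\rho\|q)+\KL(\rho'\|q)]/2$, is therefore at most $K$.
This divergence equals $\log2$ minus the mean binary entropy of $u$ under $(\rho+\rho')/2$.
The binary entropy is at most $2\sqrt{u(1-u)}\log2$,\cite{Lin} so $K\geq(1-\sqrt\Omega)\log2$.
Combining this with Eq.~(\ref{eq:dichotomy}) and $H^2(\rho,\rho')\leq1-\Omega$ proves Eq.~(\ref{eq:identify}).\hfill$\square$

{\it Discussion.---}
The theorems identify the resource behind boundary cancellation.
The exact Hamiltonian in Ref.~\citen{Ohzeki} assigns positive energy to a spurious component, and imaginary-time evolution then damps it.
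A learned Hamiltonian can make the same component an almost exact zero mode, at negligible cost in terminal training loss.
Likewise, the terminal bound of Ref.~\citen{HalmosHanin} pairs the data-weighted error with the gap of the model, or the model-weighted error with the gap of the data.
The pairing natural for learning uses the data for both, as in the statistical theory of score matching.\cite{Koehler}
Proposition~\ref{prop:identify} shows that this pairing controls identification when $K<\log2$.
Theorem~\ref{thm:main} shows that it does not control the error of any sampler with subexponentially many queries.
By Theorem~\ref{thm:profile}, at the noise scales treated there, the worst-case cost of an error profile is set by its integral alone.

These are worst-case statements about black-box access.
They do not cover a sampler that inspects the network weights, evaluates the true energy, or holds training samples, which would point to the true component.
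We also do not claim that training produces the hard scores.
In Theorem~\ref{thm:main}, the bound on the inverse gap exceeds $t_1$ by a factor of order $d$.
Whether a superpolynomial barrier survives when this ratio is independent of the dimension remains open.

\end{document}
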